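\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\C{\mathbf{C}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\pa}{\partial}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{On the limits of uniqueness\\ in non-zero-sum dynamic quantum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov's theory assigns a value to zero-sum games played on a quantum
system under nondegenerate homodyne detection. We study how far this uniqueness
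extends to non-zero-sum games of two players. The controls are bounded,
cost-free strengths of two non-scalar Hamiltonians $H_1,H_2$, and they may
depend on the past of the filtered state. For almost every pair of terminal
payoff operators $F^1,F^2$, the set of Nash payoffs contains a disc, for every
horizon $T$ and every initial state. At almost every initial state its size is
$e^{-\Theta(1/T)}$ as $T\to0$. For two non-interacting qubits under the
Brownian detection scheme, with terminal payoffs only and with $[H_1,F^1]$,
$[H_2,F^2]$ linearly independent, we find a necessary and sufficient algebraic
condition for the Nash payoff to be unique. Finally, if $H_1,H_2$ and the
identity are linearly independent, we prove an exact finite-horizon folk
theorem: every interior point of the set of feasible and individually rational
long-run payoffs is the average payoff of an equilibrium for all large $T$.
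This holds for almost all running payoffs when the controls are weak enough,
and for controls of any strength when the terminal payoffs are a large enough
multiple of a generic pair.
\end{abstract}

\section{Introduction}

The first quantum games, due to Meyer \cite{Meyer}, to Eisert, Wilkens and
Lewenstein \cite{EWL} and to Marinatto and Weber \cite{MW}, consist of a few
unitary moves followed by a measurement. Kolokoltsov \cite{Kol} used Belavkin's
filtering \cite{Bel} to let the players react to a continuously observed
system; see \cite{Kol26}, \cite{CAAL} for later developments. He found homodyne
schemes under which the filtered state is a Brownian motion on a projective
space with a controlled drift. For a zero-sum game the Hamilton-Jacobi-Bellman
(HJB) equation is then well posed and gives the value of the game.

Section 11 of \cite{Kol} proposes the same treatment for non-zero-sum games.
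There the controls are the signs of certain derivatives of the payoffs.
Well-posedness of the resulting HJB system, and with it a distinguished
subgame-perfect equilibrium, is derived from the Lipschitz dependence of the
controls on these derivatives. But the sign function is not Lipschitz. We show
that this has consequences for the game itself. Once strategies may use the
past of the state, a generic game has a two-dimensional set of equilibrium
payoffs, so that no single solution of the system describes it.

We prove three theorems. Theorem \ref{thdisc} concerns an arbitrary
nondegenerate scheme and terminal payoffs that satisfy an explicit generic
condition. It places a disc of Nash payoffs around each solution of the HJB
system, and it gives a matching upper bound for short horizons away from the
switching surfaces. Theorem \ref{thcrit} locates the exact boundary of
uniqueness for games with terminal payoffs only in which the two controls and
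the noise commute, under a nondegeneracy assumption on the players' own
incentives. It shows that switching by both players does not by itself destroy
uniqueness. What matters is how each control affects the opponent where it
switches. Theorem \ref{thfolk} identifies the limit of the whole set of average
Nash payoffs for long finite horizons, in the two regimes named in the abstract.
The limit is as large as feasibility and individual rationality allow.

The mechanism is as follows. Suppose that a player reverses her control within
distance $\ep$ of her switching surface. This changes the opponent's payoff by
an amount of order $\ep$. The reversal becomes optimal for her if her own
continuation payoff has an extra volatility of order $\ep$ in this layer, which
accumulates a variance of order $\ep^3$. Hence a promise of size $m$ to one
player can be replaced by a promise of size $m^{3/2}$ to the other, and an
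infinite sequence of such replacements fits into a short time. If the effect on
the opponent vanishes to first order on the surface, the exponent is $3/4$. The
boundary in Theorem \ref{thcrit} reflects the inequalities
$\frac32\cdot\frac34>1>\frac34\cdot\frac34$. The main difficulty is that the
promises must be kept almost surely, although the state need not visit the
switching surfaces at all.

Existence of equilibria in nondegenerate bang-bang games was proved by Mannucci
\cite{Man}, Hamad\`ene and Mu \cite{HMu} and Hamad\`ene and Mannucci \cite{HMa}.
The set of all equilibrium payoffs is studied in \cite{FRZ} and \cite{QZ}. The
description in \cite{QZ} through set-valued Hamiltonians assumes their
continuity, which fails here. For strictly convex costs of control there are
uniqueness results \cite{IK}, and Wang \cite{Wang} has recently proved generic
uniqueness for a quadratic game. In \cite{BCR} many equilibrium payoffs arise
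because strategies react directly to the opponent's control, which ours do not.

Several ideas come from the theory of repeated games. Continuation payoffs are
used as state variables as in Abreu, Pearce and Stacchetti \cite{APS} and
Sannikov \cite{San}. Kamada and Kandori \cite{KK} sustain cooperation near a
deadline because its benefit is of first order and its cost is of second order.
Beno\^{\i}t and Krishna \cite{BK} derive a finite-horizon folk theorem from
multiplicity at the end of play, which in their setting is an assumption.
Transfers tangent to the boundary of a payoff set are due to Fudenberg, Levine
and Maskin \cite{FLM}; see \cite{HSTV} for stochastic games and \cite{BF} for
continuous time.

Section \ref{secpre} fixes the model, and Section \ref{secreg} introduces the
generic condition. Section \ref{secsteer} shows how to carry a promise to a
switching surface, and Section \ref{secpay} shows how to pay it there. The
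criterion of uniqueness is proved in Section \ref{seccrit} and the folk theorem
in Section \ref{secfolk}. Section \ref{secconc} lists what remains open.

\section{Prerequisites: filtering, equilibria and the HJB system}
\label{secpre}

The players are numbered $1,2$, and always $\{j,k\}=\{1,2\}$. The filtering
equation in $\C^{n+1}$ is
\[
d\chi=-\Big[i(H_0+u_1H_1+u_2H_2)+\frac12\sum_lL_l^*L_l\Big]\chi\,dt
+\sum_lL_l\chi\,dY^l_t .
\]
Here $H_0,H_1,H_2$ are self-adjoint, $H_1,H_2$ are not scalar, and player $j$
chooses $u_j\in[-U,U]$, where $U>0$. For a self-adjoint $G$ let $\av G$ be the
function $(x,Gx)/(x,x)$ on $M=P\C^n$. The filtered state $W_t\in M$ has the
generator $\A+u_1X_1+u_2X_2$, where $X_j$ is the vector field of the flow
$e^{-itH_j}$. Thus
\[
X_j\av G=\av{i[H_j,G]},
\]
and $\A$ acts on the functions $\av G$ as the Lindblad generator acts on $G$.

We assume throughout that the scheme is \emph{nondegenerate}. This means that
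$\A=\frac12\Delta+X_0$ for a smooth Riemannian metric on $M$ and a smooth vector
field $X_0$. For the \emph{Brownian scheme} of \cite{Kol}, in which the $L_l$ are
the generalized Gell-Mann matrices, $\A$ is a multiple of the invariant Laplacian
plus the vector field of $H_0$. We write
\[
D=\pa_t+\A+u_1X_1+u_2X_2,
\]
with the controls currently in use.

A \emph{strategy} is a process $u_j$ that is progressively measurable for the
filtration of $W$. As in \cite{Kol}, the filtered state is available to both
players. A pair $u$ of strategies defines a law $\P^u$ by Girsanov's theorem, and
these laws are equivalent. Let $dN^u$ be the martingale part of $dW$ under
$\P^u$, so that $dN^u=dN^0-(u_1X_1+u_2X_2)dt$. Up to constants, the local
martingales under $\P^u$ are the integrals $\int Z\,dN^u$ of covector processes
$Z$, and their brackets are $\int|Z|^2dt$. Player $j$ maximizes
\[
\E^u\Big[\int_0^T\av{J^j}(W_t)\,dt+\av{F^j}(W_T)\Big]
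\]
with self-adjoint $J^j,F^j$. Let $\NE(T,x)\subset\R^2$ be the set of payoffs of
Nash equilibria when $W_0=x$. The following description is standard; compare
\cite{HMu}, \cite{QZ}.

\begin{prop}
\label{propver}
A pair $u$ is a Nash equilibrium with payoff $V_0$ if and only if $V_0$ is the
initial value of a bounded continuous adapted process $V=(V^1,V^2)$ with
\begin{equation}
\label{eqV}
dV^j=-\av{J^j}dt+Z^jdN^u,\qquad V^j_T=\av{F^j}(W_T),
\end{equation}
\begin{equation}
\label{eqIC}
u_jZ^j(X_j)=U|Z^j(X_j)|\qquad\text{almost everywhere.}
\end{equation}
\end{prop}

\begin{proof}
If player $j$ deviates to $u_j'$, the bounded process $V^j+\int\av{J^j}dt$
acquires the drift $(u_j'-u_j)Z^j(X_j)$. Under \eqref{eqIC} it is therefore a
supermartingale, and the deviation gains nothing. Conversely, the conditional
expectations of the remaining payoffs satisfy \eqref{eqV}. The deviation
$u'_j=U\sgn Z^j(X_j)$ is profitable unless \eqref{eqIC} holds.
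\end{proof}

The same argument applies from any stopping time, so these equilibria are almost
surely subgame perfect.

We use the standard Schauder, $L^p$ and heat kernel estimates \cite{LSU},
\cite{Aro}, and Ito's formula for functions of class $W^{2,1}_p$ with large $p$
\cite{Kry}. In particular, the evolution operators of $\A$ plus a bounded Borel
drift satisfy
\begin{equation}
\label{eqgrad}
\|\nabla P_{s,t}g\|_\infty\le C(t-s)^{-1/2}e^{-c(t-s)}\|g\|_\infty,
\end{equation}
with constants depending on the drift only through its bound. For short times
this follows from Duhamel's formula, and for long times from the positive lower
bound on the transition density.

A \emph{Markov solution} is a pair $S=(S^1,S^2)$, of class $W^{2,1}_p$ for all
$p<\infty$, together with Borel controls $u_j^*(t,x)$, such that
\begin{equation}
\label{eqHJB}
\begin{gathered}
(\pa_t+\A+u_1^*X_1+u_2^*X_2)S^j+\av{J^j}=0,\qquad S^j(T)=\av{F^j},\\
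u_j^*X_jS^j=U|X_jS^j|.
\end{gathered}
\end{equation}
This is the HJB system of \cite{Kol}, with $\sgn0$ allowed to be any number in
$[-1,1]$. By \eqref{eqgrad} and the $L^p$ estimates, $\nabla S$ is bounded and is
H\"older continuous with any exponent below $1$ in the parabolic distance,
uniformly in $T$. Markov solutions exist by the argument of \cite{Man},
\cite{HMa}. One replaces $\sgn$ by Lipschitz approximations, solves by Schauder's
fixed point theorem, and takes a subsequence along which the gradients converge
uniformly and the controls converge weakly. The positive constants $c,C$ may
change from line to line. Outside Section \ref{seccrit} they do not depend on $T$
or on the choice of $S$.

Fix a Markov solution and put
\[
\phi_j=X_jS^j,\qquad b_j=X_jS^k .
\]
So $\phi_j$ is the switching function of player $j$, and $b_j$ is the effect of
her control on the opponent. We call $y=V-S(t,W)$ the \emph{balance}. With
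$\zeta^j=Z^j-d_xS^j$, conditions \eqref{eqV} and \eqref{eqIC} become $y_T=0$ and
\begin{equation}
\label{eqy}
dy^j=\zeta^jdN^u-(u_j-u_j^*)\phi_j\,dt-(u_k-u_k^*)b_k\,dt,
\end{equation}
\begin{equation}
\label{eqICy}
u_j\big(\phi_j+\zeta^j(X_j)\big)=U\big|\phi_j+\zeta^j(X_j)\big|.
\end{equation}
A \emph{continuation} is a bounded solution of \eqref{eqy}, \eqref{eqICy} between
two stopping times. Continuations can be concatenated. The choice $u=u^*$,
$\zeta=0$ keeps $y$ constant. The equations are invariant under translations of
$y$, so any part of a balance can be left frozen while the rest is treated. If a
continuation starting from $y_0$ reaches $0$ by time $T$ almost surely, then
$S(0,x)+y_0\in\NE(T,x)$.

\begin{prop}
\label{propupper}
Let $y$ be the balance of an equilibrium and $\si\le T$ a stopping time. If
$|b_j|\le C|\phi_j|$ for $j=1,2$ along the path before $\si$, then
$|y_0|^2\le e^{C'T}\E^u|y_\si|^2$.
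\end{prop}

\begin{proof}
By \eqref{eqICy}, $u_j\ne u_j^*$ implies $|\phi_j|\le|\zeta^j(X_j)|$. Hence the
drift in \eqref{eqy} is bounded by $C|\zeta|$, and the drift of $|y|^2$ is at
least $|\zeta|^2-2C|y||\zeta|\ge-C'|y|^2$.
\end{proof}

\section{Regular payoff operators}
\label{secreg}

For a pair $G=(G^1,G^2)$ of self-adjoint operators put
\[
A_j=i[H_j,G^j],\qquad B_j=i[H_j,G^k].
\]
These operators are self-adjoint and traceless. For $G=F$ their averages are the
terminal values of $\phi_j$ and $b_j$.

We call $G$ \emph{nondegenerate} if, for each $j$, the flow of $X_j$ has an orbit
whose closure $O_j$ has the following property:
\begin{equation}
\label{eqnondeg}
\av{A_k}\ne0\ \text{ and }\ \nabla\av{A_j}\ne0
\quad\text{on}\quad O_j\cap\{\av{A_j}=0\}.
\end{equation}
We call $G$ \emph{regular} if, in addition, $B_j\notin\R A_j$ for both $j$.

\begin{prop}
\label{propalg}
(i) If $A_1,A_2$ are linearly independent, then each of the two sets
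$\Omega_j^\pm=\{\pm\av{A_j}>0\}$ is connected and contains a point $x_j^\pm$ at
which $\av{A_k}=0$, $\nabla\av{A_k}\ne0$ and $X_k\ne0$. If $B_k\notin\R A_k$, one
can also require $\av{B_k}\ne0$ at this point.

(ii) If $G$ is nondegenerate, then $A_1,A_2$ are linearly independent. The
converse holds if both flows are periodic, in particular if each player acts on
a qubit.

(iii) Lebesgue almost every pair $G$ is regular.
\end{prop}

\begin{proof}
(i) The set $\Omega_j^\pm$ deforms onto the projective space of the positive, or
the negative, spectral subspace of $A_j$. So it is connected. The range of
$(\av{A_1},\av{A_2})$ is convex by the Toeplitz-Hausdorff theorem. It contains
$0$ in its interior, because no nontrivial combination of $A_1,A_2$ is
semidefinite. Thus $\Omega_j^\pm$ meets the quadric $\{\av{A_k}=0\}$.

The real quadratic form $(x,A_kx)$ is indefinite and has rank at least $4$, so it
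is irreducible. Its regular zeros are dense among its zeros, and a polynomial
vanishing on a nonempty relatively open set of its zeros is divisible by it. So
$\av B$ vanishes on no open piece of the quadric unless $B\in\R A_k$. The zeros
of $X_k$ have codimension at least $2$. This proves (i).

(ii) The function $\av{A_j}$ vanishes where $\av{G^j}$ is maximal on $O_j$. At
that point \eqref{eqnondeg} gives $A_j\ne0$ and $A_k\notin\R A_j$. Conversely,
let $A_1,A_2$ be independent. By the proof of (i), the points of
$\{\av{A_j}=0\}$ at which $\av{A_k}=0$ or $\nabla\av{A_j}=0$ form an algebraic
set of codimension at least $2$. The orbits that meet it fill a null set. For a
periodic flow every orbit is closed, so any other orbit will do.

(iii) Since $H_k$ is not scalar, there are eigenvectors $e,e'$ of $H_j$, with
different eigenvalues, such that $e+e'$ is not an eigenvector of $H_k$. The orbit
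of $e+e'$ is a circle, on which $X_k$ has finitely many zeros by analyticity. On
this circle $\av{A_j}$ is a sinusoid whose amplitude and phase are given by
$(e,G^je')$. For almost every $G^j$ it has two simple zeros, with $X_k\ne0$ at
both. For almost every $G^k$ we then have $\av{A_k}=X_k\av{G^k}\ne0$ at both.
Finally, the range of $G\mapsto i[H_j,G]$ has dimension at least $2$, so
$B_j\notin\R A_j$ almost everywhere.
\end{proof}

\section{Carrying a balance to a switching surface}
\label{secsteer}

Fix a nondegenerate pair $G$. Around each point $x_j^\pm$ fix a small ball
$Q_j^\pm$ with closure in $\Omega_j^\pm$. We choose it so that $\nabla\av{A_k}$
and $X_k$ do not vanish on the closure, and neither does $\av{B_k}$ if
$B_k\notin\R A_k$. We say that $S$ is \emph{close to $G$ on $I=[t_0,t_1]$} if
\[
\|\nabla S(t)-\nabla\av G\|_\infty\le\de_0
\quad\text{for}\quad t_0\le t\le\min(t_1+1,T).
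\]
Here $\de_0$ is a sufficiently small number. It depends only on $G$, on the
scheme, on the Hamiltonians and on upper bounds for $U$, $\|J^j\|$, $\|F^j\|$. In
this section $S$ is close to $G$ on $I$, and all continuations take place in $I$.

\begin{prop}
\label{propsmooth}
Fix a compact set on which $\av{A_k}\ne0$. If $\de_0$ is small, then near this set
$\phi_j$ is of class $W^{2,1}_p$ for all $p$, and $|\nabla\phi_j|+|D\phi_j|\le C$
for any values of the controls. Moreover $\nabla\phi_j-\nabla\av{A_j}$ tends to
zero there uniformly as $\de_0\to0$.
\end{prop}

\begin{proof}
Near the set $\phi_k\ne0$, so $u_k^*$ is locally constant, and
\[
(\pa_t+\A+u_k^*X_k)S^j=-U|\phi_j|-\av{J^j}.
\]
The right side is H\"older continuous and the terminal data are smooth. The
Schauder estimates bound $\nabla^2S^j$ in a H\"older norm, and interpolation gives
the last claim. Applying $X_j$ to the equation shows that
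$(\pa_t+\A+u_k^*X_k)\phi_j$ is bounded. The $L^p$ estimates finish the proof.
\end{proof}

The next statement describes a fair bet on the path of $W$ that leaves both best
replies unchanged.

\begin{prop}
\label{propbet}
Let $K\ge1$, let $\si\le\si'$ be stopping times, and let $g(t,x)$ be locally of
class $W^{2,1}_p$ with large $p$. Suppose that along the path between $\si$ and
$\si'$, with $u=u^*$,
\begin{equation}
\label{eqg}
Dg\ge cK^2g,\qquad e^{-CK}\le g\le e^{CK},\qquad |X_jg|\le e^{CK}|\phi_j|.
\end{equation}
Then there is $C'=C'(c,C)$ with the following property. If
$|y_\si^j|\le e^{-C'K}$, there is a continuation of duration at most $C'/K$ with
$u=u^*$, with $y^k$ constant and with $|y^j|\le e^{C'K}|y^j_\si|$. It ends either
with $y^j=0$, or at time $\si'$ with $g(\si',W_{\si'})>g(\si,W_\si)/2$.
\end{prop}

\begin{proof}
The process
\[
\psi_t=2e^{-cK^2(t-\si)}\frac{g(t,W_t)}{g(\si,W_\si)}-1
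\]
starts at $1$ and has nonnegative drift. Let $\beta_t$ be $1$ plus its martingale
part, so that $\beta\le\psi$. Put $y^j=y^j_\si\beta$ and $\zeta^k=0$, and stop at
$\si'$ or when $\beta$ reaches $0$. We have
$|\zeta^j(X_j)|\le2e^{2CK}|y^j_\si||\phi_j|\le|\phi_j|/2$, so \eqref{eqICy} holds
with $u=u^*$. As long as $\beta>0$ we have $\psi>0$. This implies
$g(t,W_t)>g(\si,W_\si)/2$ and $cK^2(t-\si)\le2CK+\log2$.
\end{proof}

We call two balls $Q^\pm\subset Q_j^\pm$ \emph{targets for player $j$} if each
contains a point where $\phi_k\ge c$ and a point where $\phi_k\le-c$ for all
$t\in I$. The balls $Q_j^\pm$ themselves are targets when $\de_0$ is small. The
constants below may depend on the targets, on these points and on $c$.

\begin{prop}
\label{propsteer}
Let $Q^\pm$ be targets for player $j$, let $K$ be large and let
$|y^j|\le e^{-CK}$. From any state there is a continuation of duration at most
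$C/K$, with $y^k$ constant, along which $|y^j|$ grows at most by the factor
$e^{CK}$. It ends either with $y^j=0$, or with $\phi_k=0$ at a point of a fixed
compact subset of $Q^+\cup Q^-$.
\end{prop}

\begin{proof}
We apply Proposition \ref{propbet} a bounded number of times, and we stop
whenever $y^j=0$. The set $O_j$ is an orbit of a torus of unitary operators. Let
$q$ be the squared Fubini-Study distance to $O_j$. It is invariant under the flow
of $X_j$ and smooth near $O_j$. By \eqref{eqnondeg} we can fix $\eta>0$ so small
that on the set $\{q\le2\eta,\ |\av{A_j}|\le\eta\}$ we have $\av{A_k}\ne0$ and
$|\nabla q|<|\nabla\av{A_j}|/4$.

\emph{Step 1: reaching $\{q\le\eta\}$.} For unit vectors put $f_z(x)=|(z,x)|^2$,
and let
\[
g(x)=\int_{O_j}\ga(f_z(x))\,dz,\qquad\ga(f)=\cosh(K\sqrt f),
\]
where $dz$ is the invariant probability measure. This function is smooth,
$1\le g\le e^K$ and $X_jg=0$. Outside $\{q\le\eta\}$ each $f=f_z$ is bounded away
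from $1$, so that $|\nabla f|^2\ge cf$. Near its zero set $f$ is the squared
modulus of a smooth complex coordinate. Hence $Df\ge c$ where $f\le f_0$, for
some $f_0>0$. Now
\[
D\ga(f)=\ga'Df+\tfrac12\ga''|\nabla f|^2,\qquad\ga',\ga''\ge0,\qquad
4f\ga''+2\ga'=K^2\ga .
\]
For $f\le f_0$ this gives $D\ga(f)\ge cK^2\ga$ at once. For $f\ge f_0$ it gives
the same bound for large $K$, because there $\ga'\le CK\ga$. So \eqref{eqg} holds
until $W$ enters $\{q\le\eta\}$.

\emph{Step 2: leaving the player's own switching surface.} If now
$|\phi_j|<\eta/2$, we use
\[
g=e^{-Kq}\cosh(K\phi_j)
\]
until $|\phi_j|=\eta/2$ or $q=2\eta$. By Proposition \ref{propsmooth},
\[
Dg/g\ge\tfrac12K^2\big(|\nabla\phi_j|-|\nabla q|\big)^2-CK\ge cK^2,
\]
and $|X_jg|\le CK|\sinh(K\phi_j)|\le e^{CK}|\phi_j|$. Initially $g\ge e^{-K\eta}$,
while $g\le e^{-3K\eta/2}$ where $q=2\eta$. So the second exit cannot occur with
$y^j\ne0$. We end with $|\phi_j|\ge\eta/2$, and hence with $|\av{A_j}|\ge\eta/4$.

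\emph{Step 3: reaching the target.} The state now lies in a fixed compact subset
of $\Omega_j^+$ or of $\Omega_j^-$; take the first case. Enlarge this subset to a
compact set in $\Omega_j^+$ whose interior is connected and contains both it and
the closure of $Q_j^+$. There $|\phi_j|\ge c$. Let $r$ be small and let the ball
$B(z,2r)$ lie in this set. The function $g=\exp(-K\dist(\cdot,z)^2)$ satisfies
\eqref{eqg} on the annulus between the radii $r/2$ and $2r$. Proposition
\ref{propbet} therefore takes the state from $B(z,r)$ into $B(z,r/2)$ without
leaving $B(z,2r)$.

By compactness, a bounded number of such moves, along one of finitely many
chains of centres, takes the state to a small ball in $Q^+$ where $\phi_k<0$. A
further chain, lying in a compact subset of $Q^+$, leads to a small ball where
$\phi_k>0$. On the way $\phi_k$ vanishes, and we stop at that moment.
\end{proof}

\section{Payments on the switching surfaces and the disc of equilibria}
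\label{secpay}

\begin{prop}
\label{proppay}
Let $G$ be nondegenerate, let $S$ be close to $G$ on $I$, and let $Q^\pm$ be
targets for player $j$. Let $s\in\{-1,1\}$ and $\nu\in\{0,1\}$. Suppose that for
each target there is a sign $s'$ such that on this target, for $t\in I$,
\begin{equation}
\label{eqorder}
ss'b_k\le-c|\phi_k|^\nu\quad\text{wherever }s'\phi_k>0 .
\end{equation}
Then, for small $m$, a balance with $0\le sy^j\le m$ can be brought to $y^j=0$ by
a continuation of duration at most $C/\log(1/m)$. Along it $|y^j|\le m^{1/2}$,
and $y^k$ changes by at most
\[
w=m^{10/(7+7\nu)}.
\]
\end{prop}

\begin{proof}
Apply Proposition \ref{propsteer} with $K$ a small multiple of $\log(1/m)$. Unless
$y^j$ vanishes, at some time $\si$ we are in a target with $\phi_k=0$ and
$0<sy^j\le m^{99/100}$. Put
\[
\phi=s'\phi_k,\qquad\ep=w^{2/3},\qquad r=m^{1/100},\qquad a=c_1r\ep^{1+\nu},
\]
where $c_1$ is a small constant. Since $\ep^{1+\nu}=m^{20/21}$, for small $m$ we
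have $\ep<r/4$ and $m^{99/100}\le a/2$.

From time $\si$ on, player $j$ plays $u_j^*$. Player $k$ plays $-u_k^*$ in the
layer $\Lambda=\{0<\phi<\ep\}$ and $u_k^*$ outside it. Put
$\zeta^k=-2\phi_k|X_k|^{-2}(X_k,\cdot)\1_\Lambda$. In the layer this reverses the
sign of $\phi_k+\zeta^k(X_k)$, so \eqref{eqICy} holds for player $k$. With
$z=y^k-y^k_\si$, equation \eqref{eqy} reads
\begin{equation}
\label{eqzy}
dz=\zeta^kdN^u+2U\phi\1_\Lambda\,dt,\qquad
d(sy^j)=s\zeta^jdN^u+2Uss'b_k\1_\Lambda\,dt .
\end{equation}

To choose $\zeta^j$ we construct a barrier. Let $\ell$ be the convex $C^2$
function with $\ell(\phi)=|\phi-\ep/2|-\ep/2$ outside $(0,\ep)$ and
$\ell''(\phi)=12\phi(\ep-\phi)/\ep^3$ inside. Then $\ell(0)=0$, $|\ell'|\le1$ and
$\ell(\phi)\ge|\phi|-\ep$. Define
\[
\Psi=a\Big[\frac12+\frac{\phi^2}{r^2}-\frac{2\ell(\phi)}r
-c_0\frac{t-\si+\dist(W_t,W_\si)^2}{r^2}\Big],\qquad
\Theta=\Psi\Big(1-\frac{z^2}{w^2}\Big).
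\]
The bracket is negative when $|\phi|=r$. So until $\Psi$ first vanishes we have
$|\phi|<r$, $\Psi\le a$ and
\begin{equation}
\label{eqloc}
t-\si+\dist(W_t,W_\si)^2\le r^2/c_0 .
\end{equation}
In particular $W$ stays in the target, where $|\nabla\phi|\ge c$ and
$|\nabla\phi|+|D\phi|\le C$ by Proposition \ref{propsmooth}. For small $c_0$, and
then small $r$, we get $|\nabla\Psi|\le Ca/r$ and
\[
D\Psi\ge a\Big[\frac{|\nabla\phi|^2-Cc_0}{r^2}-\frac Cr
-\frac{C\ell''(\phi)}r\Big]\ge-\frac{Ca\phi}{r\ep^2}\1_\Lambda .
\]
Since $|\zeta^k|\le C\phi\1_\Lambda$, Ito's formula shows that while $\Psi>0$ and
$|z|<w$ the drift of $\Theta$ is at least
\[
-\frac{Ca\phi}r\Big(\frac1{\ep^2}+\frac1w+\frac\ep{w^2}\Big)\1_\Lambda
\ge-\frac{3Ca\phi}{r\ep^2}\1_\Lambda\ge-3Cc_1\phi^\nu\1_\Lambda .
\]
For small $c_1$, by \eqref{eqorder}, this is at least the drift of $sy^j$ in
\eqref{eqzy}.

Now choose $\zeta^j$ so that $sy^j$ and $\Theta$ have the same martingale part,
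and stop when $y^j=0$. Since $\Theta_\si=a/2$, we have $0<sy^j\le\Theta$ before
stopping. By continuity both factors of $\Theta$ stay positive. Thus $|z|\le w$
and $|y^j|\le a$, and by \eqref{eqloc} we stop within time $r^2/c_0$. Finally,
\[
|\zeta^j|\le C(a/r+a\ep/w)\le Cw^{1/3},
\]
while $|\phi_j|\ge c$ on the target. So \eqref{eqICy} holds for player $j$ too.
\end{proof}

\begin{prop}
\label{propclear}
Let $G$ be regular and let $S$ be close to $G$ on an interval of length
$\tau\le1$. Then, from any state, any balance with $|y|\le e^{-C/\tau}$ can be
brought to $0$ within this interval.
\end{prop}

\begin{proof}
On $Q_j^\pm$ we have $|b_k|\ge c$. So \eqref{eqorder} holds with $\nu=0$ for both
players and both signs $s$. Let $|y|\le m$ with $m$ small. Cancelling $y^1$ leaves
$|y^2|\le m_1=2m$. Cancelling $y^2$ then leaves $|y^1|\le m_2$, and so on, where
$m_{l+1}=m_l^{10/7}$. The durations are bounded by a geometric series with sum at
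most $C/\log(1/m)$. The balance tends to $0$ at the limiting stopping time. Its
drift is bounded, so its martingale part converges, and \eqref{eqy} holds up to
that time.
\end{proof}

\begin{theorem}
\label{thdisc}
Let the pair $F$ be regular, which is true for almost every $F$. Let $H_0$, $J^1$,
$J^2$ and $U>0$ be arbitrary, and let $S$ be any Markov solution.

(i) For all $T>0$ and $x\in M$, the set $\NE(T,x)$ contains the disc with centre
$S(0,x)$ and radius $e^{-C/\min(T,1)}$.

(ii) If $\av{i[H_j,F^j]}(x)\ne0$ for $j=1,2$, then for small $T$ the set
$\NE(T,x)$ lies in the disc with the same centre and radius $e^{-c(x)/T}$, where
$c(x)>0$.
\end{theorem}

\begin{proof}
By the H\"older continuity of $\nabla S$, there is $\tau_0>0$ such that $S$ is
close to $F$ on the final interval of length $\min(T,\tau_0)$. Keep the balance
constant until this interval and then apply Proposition \ref{propclear}. This
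gives (i). For (ii), if $T$ is small, then $|\phi_1|,|\phi_2|\ge c$ on a fixed
ball around $x$. Apply Proposition \ref{propupper} with $\si$ the minimum of $T$
and the exit time from this ball. We have $y_T=0$, $|y|\le C$ and
$\P^u(\si<T)\le Ce^{-c/T}$.
\end{proof}

\begin{remark}
These equilibria do not rely on making the players indifferent. Throughout the
construction $|Z^j(X_j)|\ge|\phi_j|/2$, so the incentives are at least half as
strong as in the Markov solution.
\end{remark}

\section{An exact criterion of uniqueness for two atoms}
\label{seccrit}

Here we suppose that $J^1=J^2=0$ and that $\A$, $X_1$, $X_2$ commute. The main
example is a pair of atoms with $H_1=h_1\otimes\1$ and $H_2=\1\otimes h_2$ under
the Brownian scheme, where $H_0$ is zero or commutes with $H_1$ and $H_2$. As in
the protocols of \cite{EWL} and \cite{MW}, the players then act locally and are
paid after a final joint measurement. The operators $A_j,B_j$ are those of the
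pair $F$.

\begin{theorem}
\label{thcrit}
Under these assumptions let $F$ be nondegenerate. For two qubits this means that
$A_1,A_2$ are linearly independent. If

(a) $B_1\in\R A_1$ and $B_2\in\R A_2$, or

(b) $B_1=0$ or $B_2=0$,

\noindent then $\NE(T,x)$ is a single point for all $T$ and $x$. In all other
cases $\NE(T,x)$ has interior points for all $T>0$ and all $x$.
\end{theorem}

\begin{proof}
\emph{Case (a).} Write $B_j=\la_jA_j$, so that $F^k-\la_jF^j$ commutes with $H_j$.
By Proposition \ref{propupper} with $\si=T$, it is enough to find a Markov
solution with $b_j=\la_j\phi_j$.

Suppose $\la_1\la_2\ne1$. Then $E_j=(F^j-\la_kF^k)/(1-\la_1\la_2)$ commutes with
$H_k$, and $F^j=E_j+\la_kE_k$. Let $R_j$ solve the scalar equation
\begin{equation}
\label{eqR}
(\pa_t+\A)R_j+U|X_jR_j|=0
\end{equation}
with $R_j(T)=\av{E_j}$. The flow of $X_k$ preserves this problem, so $X_kR_j=0$ by
uniqueness. Then $S^j=R_j+\la_kR_k$ is the required solution.

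Suppose $\la_1\la_2=1$. Then $E=F^2-\la_1F^1$ commutes with both Hamiltonians. We
solve
\[
(\pa_t+\A)S^1+U|X_1S^1|+U\sgn(\la_1)|X_2S^1|=0,\qquad S^1(T)=\av{F^1},
\]
and put $S^2=\la_1S^1+e^{(T-t)\A}\av E$.

\emph{Case (b).} Let $B_1=0$, and let $R_2$ solve \eqref{eqR} with
$R_2(T)=\av{F^2}$. Then $X_1R_2=0$. By Ito's formula, whatever player 1 does, a
best reply of player 2 must equal $U\sgn\psi$ wherever $\psi=X_2R_2\ne0$. The
function $\psi$ solves
\[
(\pa_t+\A+U\sgn(\psi)X_2)\psi=0,\qquad\psi(T)=\av{A_2}\not\equiv0 .
\]
We use two known facts about solutions of linear parabolic equations with smooth
principal part and bounded drift on a compact connected manifold. A solution with
nonzero data does not vanish identically at any time \cite{LM}. At a time when it
does not vanish identically, it vanishes on no open set \cite{EFV} and its zero
set has measure zero \cite{HJ}. So $u_2$ is the same, almost everywhere, in all
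equilibria. Player 2 receives $R_2(0,x)$, and player 1 receives the value of one
fixed control problem.

\emph{The other cases.} If $F$ is regular, Theorem \ref{thdisc} applies. By
symmetry it remains to treat
\[
B_2\notin\R A_2,\qquad B_1=\la A_1,\qquad\la\ne0 .
\]
Fix a Markov solution and a short final interval $[T-\tau,T]$ on which it is
close to $F$. There Proposition \ref{proppay} applies to player 1 with $\nu=0$ and
both signs. We claim that on some subinterval $I$ it applies to player 2 with
$\nu=1$ and $s=-\sgn\la$.

Put $e=b_1-\la\phi_1=X_1(S^2-\la S^1)$. Let $Q$ be one of the balls $Q_2^\pm$. On
a slightly larger ball $\tilde Q$ the control $u_2^*$ is constant, and by
commutativity
\[
(\pa_t+\A+u_2^*X_2)e=-X_1(u_1^*e),\qquad e(T)=0 .
\]
Let $\omega$ be the parabolic H\"older norm of $e$ with exponent $1/2$ on
$[T-\tau,T]\times M$. Since $e(T)=0$ and $e$ is H\"older continuous with a larger
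exponent, $\omega\to0$ as $\tau\to0$. We show that for $x,x_0\in Q$
\begin{equation}
\label{eqlip}
e(t,x_0)=0\quad\Longrightarrow\quad|e(t,x)|\le C\omega\dist(x,x_0).
\end{equation}
Let $P_h$ be the semigroup on $M$ of $\A+u_2^*X_2$, with this constant $u_2^*$.
In $\tilde Q$ the function $e$ is the sum of
\[
\int_0^{T-t}X_1P_h\big[(\1_{\tilde Q}u_1^*e)(t+h,\cdot)\big]\,dh
\]
and a solution of the homogeneous equation with zero terminal data. The latter is
bounded by $C\omega$, and so is its gradient on $Q$. In the integral we have
$|e(t+h,x')|\le C\omega(\sqrt h+\dist(x',x_0))^{1/2}$. Put $d=\dist(x,x_0)$. By
the Gaussian bounds for the first and second derivatives of the heat kernel, the
values of the integrand at $x$ and $x_0$ differ by at most
$C\omega h^{-1/2}d^{1/2}$ for $h\le d^2$, and by at most $C\omega h^{-3/4}d$ for
$h\ge d^2$. Integration gives \eqref{eqlip}.

There are now two possibilities for $Q$. Suppose first that $b_1\ne0$ at some
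point of $\{\phi_1=0\}\cap Q$, at some interior time of the interval. Since
$\nabla\phi_1\ne0$, a small ball around this point is a target on a shorter
interval, and \eqref{eqorder} holds there with $\nu=0$. It then also holds with
$\nu=1$.

Otherwise $e=0$ on $\{\phi_1=0\}\cap Q$ throughout the interval. On a smaller
concentric ball the distance to this set is at most $C|\phi_1|$. For small $\tau$,
\eqref{eqlip} gives $|e|\le|\la\phi_1|/2$ there. This is \eqref{eqorder} with
$\nu=1$ and $s=-\sgn\la$. Applying this alternative to $Q_2^+$, and then to
$Q_2^-$ on the resulting interval, proves the claim.

Let $m_0$ be small and put $m_{l+1}=2(2m_l)^{50/49}$. Suppose that
\begin{equation}
\label{eqinv}
y^1=0,\qquad m_l/2\le sy^2\le2m_l .
\end{equation}
Leaving the part $m_{l+1}$ frozen, reduce $sy^2$ to $m_{l+1}$. This gives
$|y^1|\le(2m_l)^{5/7}$. Then cancel $y^1$, which changes $y^2$ by at most
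$(2m_l)^{50/49}=m_{l+1}/2$. We have recovered \eqref{eqinv} with $l+1$ in place of
$l$. As in Proposition \ref{propclear}, the balance reaches $0$ within time
$C/\log(1/m_0)$, which fits into $I$. Every balance with $|y^1|<m_0$ and
$|sy^2-m_0|<m_0/4$ is brought to \eqref{eqinv} with $l=0$ by cancelling $y^1$. So
$\NE(T,x)$ contains an open rectangle.
\end{proof}

For example, let $H_0=0$ and $h_1=h_2=\si_3$, where $\si_1,\si_2,\si_3$ are the
Pauli matrices, and let
\[
F^1=\si_1\otimes\1+\1\otimes f,\qquad F^2=\1\otimes\si_1+f'\otimes\1 .
\]
The Nash payoff is unique for $(f,f')=(\si_1,2\si_1)$ and for $(\si_2,0)$. The
Nash payoffs have interior points for $(\si_2,\si_2)$, and also for the
borderline pair $(\si_2,\si_1)$.

\section{A folk theorem for long finite horizons}
\label{secfolk}

We return to the general model of Section \ref{secpre}. For $\la\in\R^2$ and a
Borel function $\theta:M\to[-1,1]^2$ consider the stationary equation
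\begin{equation}
\label{eqerg}
\A g+U\sum_j\theta_j|X_jg|+\la\cdot\av J=\rho .
\end{equation}
Its nonlinear term is a bounded drift applied to $g$. By \eqref{eqgrad}, the
vanishing discount method gives a solution with $g\in W^2_p$ for all $p$, with
bounds uniform in $\theta$ and in $|\la|\le1$. By the strong maximum principle
$\rho=\rho(\la,\theta)$ is unique, and $g$ is unique up to a constant. The
difference of two such equations is linear with a bounded drift, whose invariant
density is bounded. Integrating against this density gives, for
$|\la|,|\la'|\le1$,
\begin{equation}
\label{eqpert}
\rho(\la,\theta)\ge\rho(\la',\theta')-C|\la-\la'|
-C\sum_j\int_M(\theta'_j-\theta_j)^+dx .
\end{equation}

Let $h(\la)$ be the value of $\rho$ for $\theta=(1,1)$. It is the largest
long-run average of $\la\cdot\av J$ that the players can achieve together. Let
$v_j$ be the value of $\rho$ when $\la$ is the $j$th unit vector, $\theta_j=1$ and
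$\theta_k=-1$. It is the long-run minimax payoff of player $j$. The feasible and
individually rational payoffs form the compact convex set
\[
\Pi=\{p\in\R^2:\ \la\cdot p\le h(\la)\text{ for all }\la,\quad
p_1\ge v_1,\ p_2\ge v_2\}.
\]
Apply Ito's formula to the solutions of \eqref{eqerg}, letting player $j$ use the
feedback $U\sgn X_jg$ for the second inequality below. This shows that every
$p\in T^{-1}\NE(T,x)$ satisfies
\begin{equation}
\label{eqnec}
\la\cdot p\le h(\la)+C/T\quad(|\la|=1),\qquad p_j\ge v_j-C/T .
\end{equation}

By the maximum principle, $\A$ is bijective on the finite-dimensional space of
the functions $\av G$ modulo constants. So there are operators $G^j$, unique up to
scalars, for which $\A\av{G^j}+\av{J^j}$ is constant. We call $(G^1,G^2)$ the
\emph{potential} of $J$. It is regular for almost every $J$. Under the Brownian
scheme with $H_0=0$ it is a multiple of $J$.

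\begin{theorem}
\label{thfolk}
Let $H_1,H_2,\1$ be linearly independent, and assume one of the following.

(a) The potential of $J$ is regular, $F$ is arbitrary, and $U$ is smaller than a
positive number depending on the other data.

(b) $U$ and $J$ are such that $\Pi$ has interior points, and $F=\kappa F_0$, where
$F_0$ is regular and $\kappa$ is larger than a number depending on the other data.

\noindent Neither threshold depends on $T$. Then $\Pi$ has interior points, and
for each of them there is $T(p)$ such that
\[
Tp\in\NE(T,x)\qquad\text{for all }T\ge T(p),\ x\in M .
\]
Moreover $T^{-1}\NE(T,x)\to\Pi$ in the Hausdorff distance, uniformly in $x$.
\end{theorem}

We first show that promises can be kept within a bounded distance of a straight
line with velocity $p$.

\begin{prop}
\label{proptrack}
Let $H_1,H_2,\1$ be linearly independent and let $p$ be an interior point of
$\Pi$. There are $\eta,R>0$ with the following property. For every $t_1>0$, every
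initial state and every $\xi_0\in\R^2$ with $|\xi_0|\le\eta t_1$, the system
\begin{equation}
\label{eqxi}
d\xi^j=(p_j-\av{J^j})dt+Z^jdN^u
\end{equation}
has a bounded solution on $[0,t_1]$ that satisfies \eqref{eqIC} and
$|\xi_{t_1}|\le R$.
\end{prop}

\begin{proof}
The fields $X_1,X_2$ are independent at some point. Otherwise the convex range of
$(\av{H_1},\av{H_2})$ would have measure zero by Sard's theorem and would lie in
a line. By analyticity they are independent almost everywhere. For a small $\de$
call $x$ \emph{good} if $|X_1\wedge X_2|\ge\de$ at $x$, and \emph{bad} otherwise.
The volume of the bad set tends to zero with $\de$. On the good set choose a
bounded Borel covector field $\beta$ with $\beta(X_1)=0$ and $\beta(X_2)=1$, and
put $\beta=0$ on the bad set.

For $|\la|=1$ we define weights $\al_l(x,\la)$ and numbers $\theta_l(x,\la)$,
$l=1,2$. Order the players so that $|\la_j|\ge|\la_k|$, and write
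$s_l=\sgn\la_l$. The table gives $(\al_j,\al_k;\,\theta_j,\theta_k)$, and between
its columns we interpolate linearly in $|\la_k|$:
\[
\begin{array}{l|ccc}
&|\la_k|\le\de&|\la_k|=2\de&|\la_k|\ge3\de\\ \hline
x\text{ good}&(1,0;\,s_j,1)&(0,0;\,s_j,1)&(0,0;\,1,1)\\
x\text{ bad}&(1,0;\,s_j,1)&(1,0;\,s_j,s_k)&(\frac12,\frac12;\,s_j,s_k)
\end{array}
\]
These functions are Lipschitz in $\la$, and $\theta_l=s_l$ whenever $\al_l>0$.

On the good set $\theta=(1,1)$, unless $\la_j<0$ and $|\la_k|\le3\de$. In that
case we still have $\theta_k=1$, and we compare with the problem in which $\la$ is
minus the $j$th unit vector, $\theta_j=-1$ and $\theta_k=1$. Its constant is
$-v_j$. Since $p$ is interior, \eqref{eqpert} shows that for small $\de$ there is
$\eta>0$ with
\[
\rho(\la,\theta(\cdot,\la))\ge\la\cdot p+3\eta\qquad\text{for all }|\la|=1 .
\]
Let $g_\la$ be the corresponding solution of \eqref{eqerg} with mean zero. By
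compactness and uniqueness it depends continuously on $\la$ in $C^1(M)$. Take a
fine smooth partition of unity $\pi_l$ on the circle and points $\la^{(l)}$ in the
supports. Then $g(x,\la)=\sum_l\pi_l(\la)g_{\la^{(l)}}(x)$ satisfies
\begin{equation}
\label{eqsub}
\A g+U\sum_j\theta_j(x,\la)|X_jg|+\la\cdot(\av J-p)\ge2\eta .
\end{equation}

Let $R_0\ge2\sup|g|$ be large. For $|\xi|\ge R_0$ put
\[
\la=\xi/|\xi|,\qquad\Phi(x,\xi)=|\xi|-g(x,\la),\qquad
\mu=\nabla_\xi\Phi=\la+O(1/R_0),\qquad q=d_xg .
\]
Define $u_l=U\theta_l\sgn q(X_l)$, and define $Z$ by
\[
\mu_1Z^1=\al_1q+(1-\al_1-\al_2)q(X_2)\beta,\qquad\mu_2Z^2=q-\mu_1Z^1 .
\]
If $|\la_l|\le\de$, the right side for $Z^l$ vanishes and we put $Z^l=0$.
Otherwise $\mu_l$ has the sign $s_l$ and $|\mu_l|\ge\de/2$. So $Z$ is bounded
independently of $R_0$. We have $\mu_lZ^l(X_l)=\al_lq(X_l)$, which gives
\eqref{eqIC}.

Each $Z^j(X_l)$ is $q(X_l)$ times a bounded factor that is Lipschitz in $\xi$.
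Hence $u_lZ^j(X_l)$ is Lipschitz in $\xi$, in spite of the sign in $u_l$. Written
in terms of $N^0$, equation \eqref{eqxi} thus has Lipschitz coefficients, and it
has a solution adapted to $W$. The martingale part of $\Phi(W,\xi)$ vanishes,
because $\mu_1Z^1+\mu_2Z^2=q$. The second derivatives of $\Phi$ that involve $\xi$
are $O(1/R_0)$. So Ito's formula and \eqref{eqsub} give
$d\Phi\le(-2\eta+C/R_0)dt\le-\eta\,dt$.

We use this rule until $|\xi|\le R_0$, which takes time at most $|\xi_0|/\eta$.
Then we put $u=0$ and $Z=0$ until $|\xi|=R_0+1$, return to the first rule, and so
on. Each completed phase with $Z=0$ lasts at least a fixed time, so there are
finitely many phases. After the first one, $|\xi|\le R=R_0+1+2\sup|g|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thfolk}]
Call a disc \emph{attainable with horizon $T_1$} if each of its points is the
initial value of a solution of \eqref{eqV}, \eqref{eqIC} with that horizon, for
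every initial state and measurably in both. All our constructions have this
measurability. Let $p$ be an interior point of $\Pi$, with $\eta(p),R(p)$ from
Proposition \ref{proptrack}. The substitution $V_t=\xi_t+a+(t_1-t)p$ gives the
following implication. If the disc $B(a,R(p))$ is attainable with horizon $T_1$,
then $B(a+t_1p,\eta(p)t_1)$ is attainable with horizon $T_1+t_1$.

For all large $t_1$ the second disc contains $(T_1+t_1)p$, and its radius tends to
infinity. It is therefore enough to find one interior point $p^0$ and one
attainable disc of radius $R(p^0)$. Then arbitrarily large discs are attainable,
and the implication applies to every interior point $p$. Together with
\eqref{eqnec} this also gives the Hausdorff convergence.

In case (a), let $G$ be the potential of $J$. Up to a linear function of time,
$S^j-\av{G^j}$ solves a linear equation with the source
$\sum_lu_l^*X_l\av{G^j}=O(U)$. By \eqref{eqgrad},
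\[
\|\nabla S(t)-\nabla\av G\|_\infty\le CU+Ce^{-c(T-t)}\qquad(T-t\ge1),
\]
with constants independent of $U\le1$. For small $U$, then, $S$ is close to $G$ on
$[0,T-T_0]$ with $T_0$ independent of $T$. By Proposition \ref{propclear}, a fixed
amount of any balance can be cancelled in each unit of time, while the rest is
frozen. Since $\nabla S$ is bounded, a disc of radius $cT-C$ is attainable with
horizon $T$. By \eqref{eqnec}, $\Pi$ contains a disc of radius $c$. This gives
both the point $p^0$ and the required attainable disc.

In case (b), fix an interior point $p^0$. The number $R(p^0)$ does not depend on
$F$. The pair $S/\kappa$ is a Markov solution for the payoffs $(J/\kappa,F_0)$,
and the constants in Theorem \ref{thdisc}(i) are uniform in $\kappa\ge1$. So for
$T\ge1$ all balances of size at most $c\kappa$ can be cancelled. By
\eqref{eqgrad}, the oscillation of $S(0,\cdot)$ is at most $C+C\kappa e^{-cT}$.
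For large $\kappa$, and then large $T$, a disc of radius $R(p^0)$ is attainable.
\end{proof}

\section{Conclusions}
\label{secconc}

With bounded cost-free controls, nondegenerate homodyne noise gives a value to
every zero-sum game, but it selects a payoff in almost no non-zero-sum game. For
commuting controls and noise, with nondegenerate terminal payoffs and no running
payoffs, Theorem \ref{thcrit} lists all the exceptions. In the regimes of Theorem
\ref{thfolk} the equilibrium condition imposes in the long run nothing beyond
feasibility and individual rationality. This includes very weak controls, where
the noise dominates the dynamics.

Three questions are left open. Our equilibria use the past of the state, and we
have not decided whether the Markov system \eqref{eqHJB} itself has a unique
solution for generic payoffs. Theorem \ref{thcrit} does not cover linearly
dependent $A_1,A_2$. Finally, we do not know whether the conclusion of Theorem
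\ref{thfolk} holds for generic $J$ and $F$ with no restriction on their sizes or
on $U$.

\end{document}
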